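# Likelihood ratio inequalities and Hellinger oracle bounds for MLEs on enlarged sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_n$ be a sample from an arbitrary density $p_0$, and let $\mathcal G$ be a sieve with finite bracketing Hellinger entropy. The MLE over $\mathcal G$ can be far from $p_0$ even when $\mathcal G$ comes very close to $p_0$ in the Hellinger distance $h$. We show that one explicit enlargement, the same for every sieve, removes this defect. If the likelihood is maximized over the functions $(\sum_k2^{-k}q_k^{1/2})^2$ with $q_k\in\mathcal G$, then the squared Hellinger error is at most $6h^2(p_0,\mathcal G)$ plus a remainder, with exponential tails. No Kullback–Leibler, bounded ratio or convexity condition is needed. The remainder exceeds the squared rate of Wong and Shen (1995) by a factor of order at most $\log\log(16nM)$, where $M$ is the integral of an envelope of $\mathcal G$. For a class with bracketing entropy $O(u^{-a})$, it is $O(n^{-2/(2+a)})$, provided a net is used when $a\ge2$. We also treat penalized likelihood, corrupted samples and an ascent algorithm. Finally, for finite sieves of positive densities on a finite space, we show that approximate MLEs satisfy a Hellinger oracle inequality if and only if the sieve has a weak convexity property.

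*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G35.

*Key words and phrases.* Hellinger distance, bracketing entropy, method of sieves, misspecification, robustness.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations in a space $\mathcal Y$, with a common density $p_0$ relative to a measure $\mu$. Nothing is assumed about $p_0$. Let $\mathcal G$ be a sieve, that is, a set of densities which may depend on $n$. Densities and bracketing functions are taken to be finite and defined at every point. Write
$$h(p,q)=\|p^{1/2}-q^{1/2}\|_2,\qquad h(p_0,\mathcal G)=\inf_{q\in\mathcal G}h(p_0,q).$$
A $u$-bracket is a pair $0\le f^L\le f^U$ with $\|(f^U)^{1/2}-(f^L)^{1/2}\|_2\le u$, and $H(u,\mathcal G)$ is the logarithm of the least number of $u$-brackets covering $\mathcal G$ (zero for the empty set). We write $P$ for expectation under $p_0$ and $P_n$ for the sample average. The letter $C$ stands for universal constants. Exceptional events are measured by outer probability.

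Suppose that $n^{-1/2}\le\varepsilon\le1$ and
$$\int_{\varepsilon^2/2}^{\varepsilon}H^{1/2}(u,\mathcal G)\,du\le n^{1/2}\varepsilon^2. \tag{1.1}$$
Apart from numerical constants, this is the condition of Wong and Shen (1995). They showed that the squared Hellinger error of the sieve MLE is then of order $\varepsilon^2$ plus an approximation error. That error must be measured by the Kullback–Leibler number or by a stronger discrepancy, and they pointed out that the Hellinger distance does not suffice in general. The same mismatch between loss and approximation error runs through the theory of penalized likelihood [Barron and Cover (1991); Barron, Birgé and Massart (1999); Massart (2007)]. One would like to have instead
$$h^2(p_0,\hat p)\le C\,[\,h^2(p_0,\mathcal G)+\varepsilon^2\,]\qquad\text{for every }p_0. \tag{1.2}$$
Such a bound allows ordinary $L_2$ approximation of $p_0^{1/2}$, and it makes the estimator robust.

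Bounds of the form (1.2) are known for estimators built from robust pairwise tests. This line of work runs from Le Cam (1973) and Birgé (1983, 2006) to the $\rho$-estimators of Baraud, Birgé and Sart (2017). One aim of Wong and Shen was to match such constructions by simply maximizing a likelihood. There are two familiar ways to attempt this, and neither works for all sieves.

The first is to smooth the sieve so that the two discrepancies become comparable. Theorem 6 of Wong and Shen does this under an envelope condition and loses a logarithm. Kaji (2026) studies the comparison of the discrepancies further. Smoothing with a fixed density cannot give (1.2), as the following example shows.

On $\{0,\dots,N\}$ with $N$ large, let $\mathcal G$ consist of the point mass $\delta_0$ and the laws $(\delta_0+\delta_j)/2$, $j\ge1$. Replace each $q$ by $(1-\lambda)q+\lambda b$, where $b$ is any density and $0\le\lambda\le1/2$. Choose $j\ge1$ with $b(j)\le1/N$, and let $p_0=(1-\gamma)\delta_0+\gamma\delta_j$ with $\gamma=1/\log N$. The expected log-likelihood of the $j$th smoothed law exceeds that of the smoothed $\delta_0$ by at least $\gamma\log N-\log2>0$. So the MLE eventually gives mass at most $3/4$ to the point $0$, although $h^2(p_0,\mathcal G)\le2/\log N$.

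The second is to pass to the convex hull. On a convex sieve the MLE is a $\rho$-estimator and is therefore robust; see Baraud and Birgé (2018), who credit the observation to W. Su. But the hull may be far too large. If $\mathcal G$ consists of the uniform law on $N$ points and the $N$ point masses, the MLE over the hull is the empirical distribution. It needs of order $N$ observations to estimate the uniform law, where $\log N$ should suffice.

We use an enlargement that is much smaller than the hull. For a sequence $q_1,q_2,\dots$ in $\mathcal G$, put
$$f=\Big(\sum_{k\ge1}2^{-k}q_k^{1/2}\Big)^2, \tag{1.3}$$
provided the series converges everywhere. Then $\int f\,d\mu\le1$. We make $f$ a probability density by placing the missing mass on an extra point, which is never observed. Let $\mathcal G^*$ be the set of these densities. Constant sequences show that $\mathcal G\subset\mathcal G^*$. Since $h^2(p_0,f)=2-2\int(p_0f)^{1/2}d\mu$, we have
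$$h^2(p_0,f)=\sum_{k\ge1}2^{-k}h^2(p_0,q_k). \tag{1.4}$$
In particular, if $f$ is a good estimate, so is its first component $q_1\in\mathcal G$.

Let $p\oplus f$ be the density belonging to the sequence $(p,q_1,q_2,\dots)$. On $\mathcal Y$,
$$(p\oplus f)^{1/2}=\tfrac12\,(p^{1/2}+f^{1/2}).$$
Thus, without leaving $\mathcal G^*$, one can move toward any $p\in\mathcal G$ while keeping a quarter of the current density at every point of $\mathcal Y$. The next lemma shows why this matters. Put
$$\psi_{f,p}=\frac{p^{1/2}-f^{1/2}}{p^{1/2}+f^{1/2}}\quad(0/0=0),\qquad g(y)=\frac{y-1}2-(y^{1/2}-1)^2 .$$

**Lemma 1.** *On $\mathcal Y$ we have $p\oplus f\ge\exp(2\psi_{f,p})\,f$. For all $x,y\ge0$,*
$$\frac{y-x}{y+x}\ge\frac{1-x}2+g(y). \tag{1.5}$$
*Consequently $P\psi_{f,p}\ge\frac14[h^2(p_0,f)-5h^2(p_0,p)]$.*

*Proof.* Where $f>0$, apply $\log z\ge1-1/z$ with $z=(p^{1/2}+f^{1/2})/(2f^{1/2})$. This gives the first assertion. Inequality (1.5) is a rearrangement of $2y/(x+y)+(x+y)/2\ge2y^{1/2}$, and it is immediate when $x=y=0$.

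Now take $x=(f/p_0)^{1/2}$ and $y=(p/p_0)^{1/2}$. Then $P(1-x)=h^2(p_0,f)/2$ and $P(y-1)=-h^2(p_0,p)/2$. Also $P(y^{1/2}-1)^2\le P(y-1)^2\le h^2(p_0,p)$. Hence
$$Pg(y)\ge-\tfrac54h^2(p_0,p), \tag{1.6}$$
and the last assertion follows. □

Our main result, proved in Section 3, is a sample version of this lemma that is uniform over $\mathcal G^*$. Suppose that (1.1) holds and that $\mathcal G$ has an envelope with integral at most $M$. One can always take $M=4\exp H(1,\mathcal G)$. Fix $p\in\mathcal G$ and $t>0$. Then, with probability at least $1-e^{-t}$, every $f\in\mathcal G^*$ satisfies
$$\prod_{i=1}^nf(Y_i)\le\exp\Big(-0.44\,n\big[h^2(p_0,f)-6h^2(p_0,p)\big]+C(n\varepsilon^2+\Gamma+t)\Big)\prod_{i=1}^n(p\oplus f)(Y_i). \tag{1.7}$$
Here $\Gamma$ depends on the entropy at scales coarser than $\varepsilon$, and
$$\Gamma\le\sum_{k\ge1}k^{-1}H(2^{k/4}\varepsilon,\mathcal G),\qquad\Gamma\le Cn\varepsilon^2\log\log(16nM). \tag{1.8}$$
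Wong and Shen compare all candidates with one fixed approximation to $p_0$. The likelihood of that approximation must then be bounded below, and this is where Kullback–Leibler conditions enter. In (1.7) each candidate has its own competitor, and no such bound is needed.

The difficulty is that $f$ has infinitely many components, each of which may be very large at a few observations. In Section 2 we truncate the $k$th component at a level growing geometrically in $k$, and we count the observations that exceed some level.

In Section 4 we deduce that the MLE over $\mathcal G^*$ satisfies
$$h^2(p_0,\hat p)\le6h^2(p_0,\mathcal G)+C\Big(\varepsilon^2+\frac{\Gamma+t}n\Big)$$
with probability at least $1-e^{-t}$, and we give the corresponding model selection theorem. Section 5 contains examples. In one of them, the estimator coincides with the ordinary MLE, with probability tending to one, in correctly specified regular parametric models. Section 6 shows that the guarantee is reached after $O(n^2)$ maximizations over the original sieve. Section 7 proves, for finite sieves of positive densities on a finite space, that a form of the property used above is necessary as well as sufficient.

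Estimators based on tests need neither the term $\Gamma$ nor an envelope, and we have not been able to remove $\Gamma$ in general. What is new here, to our knowledge, is that a single explicit likelihood has a Hellinger approximation term with a universal constant for every sieve satisfying (1.1).

Several ingredients have precedents. Comparison with a midpoint is used by Pfanzagl (1988), van de Geer (1993) and Birgé and Massart (1993). The function $\psi_{f,p}$ is the test function of Baraud and Birgé (2018), although here it occurs only in the proofs. The missing mass of $f$ equals $\sum_k2^{-k}\int_{\mathcal Y}(q_k^{1/2}-f^{1/2})^2d\mu$, and it acts like the variance penalty in $Q$-aggregation [Dai, Rigollet and Zhang (2012)]. Greedy fitting of mixtures goes back to Li and Barron (2000), and geometric weights appear in the priors of Fuentes-García, Mena and Walker (2010). Compton et al. (2026) smooth with a data-dependent mixture for estimation under Kullback–Leibler loss.

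We end the introduction with the counting lemma behind the truncation argument.

**Lemma 2.** *For each $k\ge1$, let $\mathcal A_k$ be a countable indexed family of measurable sets with costs $\beta(A)\ge0$ such that*
$$\sum_{A\in\mathcal A_k}\exp\big(n2^{k/4}P(A)-\beta(A)\big)\le11k .$$
*Then for $t>0$, with probability at least $1-Ce^{-t}$, every choice of $A_k\in\mathcal A_k$, $k\ge1$, satisfies*
$$\#\Big\{i:Y_i\in\bigcup_kA_k\Big\}\le12\Big(\sum_k\frac{\beta(A_k)}k+t\Big).$$

*Proof.* Put $\lambda=(\log2)/4$. For a finite set $I$ of indices and a choice $(A_k)_{k\in I}$, let $N_k$ count the observations lying in $A_k$ but in no $A_j$ with $j\in I$, $j<k$. These are counts of disjoint sets, so
$$E\exp\Big(\sum_{k\in I}\lambda kN_k\Big)\le\exp\Big(n\sum_{k\in I}2^{k/4}P(A_k)\Big).$$
Put $S=\sum_{k\in I}[\lambda kN_k-\lambda k/2-\beta(A_k)]$. The sum of $Ee^S$ over all $I$ and all choices is at most $\prod_k(1+11k2^{-k/8})<\infty$. Hence, with probability at least $1-Ce^{-t}$, we have $S\le t$ for all of them.

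Given a full sequence $(A_k)$, put $a_k=2\beta(A_k)/(\lambda k)$ and build $I$ in increasing order. Admit $k$ if $A_k$ contains more than $a_k$ observations not covered by the sets already admitted. Then $N_k\ge1$ for $k\in I$, so $I$ is finite, and
$$t\ge S\ge\sum_{k\in I}\frac{\lambda k}2(N_k-a_k)\ge\frac\lambda2\sum_{k\in I}(N_k-a_k).$$
Each $k\notin I$ contributes at most $a_k$ further observations. The total is therefore at most $\sum_ka_k+2t/\lambda$, and $2/\lambda<12$. □

## 2. Upper truncation of root likelihood ratios

For a density $q$, put $x_q=(q/p_0)^{1/2}$ on $\{p_0>0\}$. Almost surely all observations lie in this set. The $k$th component will be truncated at
$$\tau_k=1+200\cdot2^{7k/8}.$$

### 2.1. Entropy conditions

We use a local form of (1.1), which avoids a factor $\log n$ in finite-dimensional problems. Let
$$H(u,r)=\sup_pH\big(u,\{q\in\mathcal G:h(p,q)\le r\}\big),$$
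where the supremum is over all densities. We assume that
$$n^{-1/2}\le\varepsilon\le1,\qquad\int_{\varepsilon r/2}^rH^{1/2}(u,r)\,du\le n^{1/2}\varepsilon r\quad\text{for all }r\ge\varepsilon. \tag{2.1}$$
The substitution $u=rv/\varepsilon$ and the monotonicity of $H$ show that (1.1) implies (2.1). The interval of integration has length at least $r/2$, so (2.1) gives
$$H(r,r)\le4n\varepsilon^2\qquad(r\ge\varepsilon). \tag{2.2}$$

We also assume that $q\le Mb$ for all $q\in\mathcal G$, for some density $b$ and constant $M$. If $H(1,\mathcal G)<\infty$, this holds with $M=4\exp H(1,\mathcal G)$: add up the upper functions of a minimal $1$-bracketing, each of which has integral at most $4$. Define
$$D_k=\sup_{r\ge\varepsilon}H(2^{k/4}r,r),\qquad\Gamma=\sum_{1\le k<2\log_2(nM)}\frac{D_k}k. \tag{2.3}$$
Since $D_k\le H(2^{k/4}\varepsilon,\mathcal G)$ and $D_k\le4n\varepsilon^2$, both bounds in (1.8) hold.

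To cover model selection at the same time, we work in this section and the next under the following assumption.

**Assumption A.** The sieve is a finite or countable union $\mathcal G=\bigcup_m\mathcal G_m$. Each $\mathcal G_m$ satisfies (2.1) with a number $\varepsilon_m$. There are a density $b$ and constants $M_m$ such that $q\le M_mb$ for $q\in\mathcal G_m$. Weights $\Delta_m\ge0$ with $\sum_me^{-\Delta_m}\le1$ are given.

An element $f\in\mathcal G^*$ is understood to come with its components $q_k$ and with labels $m_k$ such that $q_k\in\mathcal G_{m_k}$. Let $D_k(m)$ be the quantity in (2.3) for $\mathcal G_m$, and put
$$w_k(m)=2^{-k/8}(n\varepsilon_m^2+\Delta_m)+\frac{D_k(m)+\Delta_m}k\,\mathbf 1\{k<2\log_2(nM_m)\},\qquad w(f)=\sum_kw_k(m_k).$$
Note that $w(f)\ge1$. For a single sieve we take $\Delta=0$, and then
$$w(f)\le12n\varepsilon^2+\Gamma. \tag{2.4}$$

### 2.2. The truncated ratios

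We need one result on empirical processes. It is the case of bounded functions in Theorem 5.11 of van de Geer (2000).

*There are universal constants $0<c_0<1/20$ and $C_0$ with the following property. Let $\Phi$ be a class of functions with $|\varphi|\le1$ and $P\varphi^2\le\rho^2$, and let $H_\Phi$ be its $L_2(P)$ bracketing entropy. If $\int_{c_0\rho^2}^\rho H_\Phi^{1/2}(u)\,du\le c_0n^{1/2}\rho^2$, then*
$$\Pr\Big(\sup_{\varphi\in\Phi}(P_n-P)\varphi>\rho^2/200\Big)\le C_0\exp(-c_0n\rho^2). \tag{2.5}$$

For $\rho>20$ the event in (2.5) is empty, so no condition is needed.

**Lemma 3.** *Let $\mathcal G$ satisfy (2.1), and let $\tau\ge1$ and $t>0$. With probability at least $1-Ce^{-t}$, every $q\in\mathcal G$ satisfies*
$$1-P_n(x_q\wedge\tau)\ge0.48\,h^2(p_0,q)-C\tau(\varepsilon^2+t/n).$$

*Proof.* Put $r_0^2=9c_0^{-2}\tau(\varepsilon^2+t/n)$. For $r\ge r_0$, let $\rho=r\tau^{-1/2}$ and
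$$\Phi=\big\{((x_q\wedge\tau)-1)/\tau:\ q\in\mathcal G,\ h(p_0,q)\le r\big\}.$$
These functions are bounded by $1$, and $P\varphi^2\le r^2/\tau^2\le\rho^2$. Truncation is monotone and $1$-Lipschitz, so $H_\Phi(u)\le H(\tau u,r)$.

We have $c_0r^2\ge\varepsilon r/2$ and $\rho\ge3\varepsilon/c_0$. If $\rho\le20$, then (2.1) and (2.2) give
$$\int_{c_0\rho^2}^\rho H_\Phi^{1/2}(u)\,du\le\frac1\tau\int_{\varepsilon r/2}^{\tau^{1/2}r}H^{1/2}(v,r)\,dv\le\frac{n^{1/2}\varepsilon r(1+2\tau^{1/2})}\tau\le3n^{1/2}\varepsilon\rho\le c_0n^{1/2}\rho^2 .$$
So (2.5) holds for every $r\ge r_0$. Apply it with $r=2^jr_0$, $j\ge0$. The exceptional probabilities sum to at most $C_0\sum_j\exp(-4^j(1+t))\le C_0e^{-t}$.

Given $q$, take the least $j$ with $h(p_0,q)\le r=2^jr_0$. Then $r^2\le4h^2(p_0,q)+r_0^2$. Outside the exceptional event,
$$(P_n-P)(x_q\wedge\tau)\le r^2/200\le0.02\,h^2(p_0,q)+r_0^2/200 .$$
Finally, $P(x_q\wedge\tau)\le Px_q=1-h^2(p_0,q)/2$. □

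### 2.3. Observations above the truncation levels

For $f\in\mathcal G^*$, let $N(f)$ be the number of $i$ such that $x_{q_k}(Y_i)>\tau_k$ for some $k$.

**Lemma 4.** *Under Assumption A, for $t>0$, with probability at least $1-Ce^{-t}$ every $f\in\mathcal G^*$ satisfies*
$$N(f)\le0.01\,n\,h^2(p_0,f)+12\,(w(f)+t).$$

*Proof.* We construct the families of Lemma 2. Fix $k$. For each $m$ and each $r=2^j\varepsilon_m$, $j\ge0$, take a minimal $(2^{k/4}r)$-bracketing of $\{q\in\mathcal G_m:h(p_0,q)\le r\}$. It has at most $\exp D_k(m)$ brackets. For each upper function $U$, put the set $A=\{U>\tau_k^2p_0\}$ into $\mathcal A_k$, with cost
$$\beta(A)=D_k(m)+\Delta_m+2\cdot10^{-4}\,2^{-k}nr^2 .$$
Every bracket contains a density within $r$ of $p_0$, so $\|U^{1/2}-p_0^{1/2}\|_2\le2\cdot2^{k/4}r$. On $A$ we have $U^{1/2}-p_0^{1/2}\ge(\tau_k-1)p_0^{1/2}$. Therefore
$$n2^{k/4}P(A)\le n2^{k/4}\,\frac{4\cdot2^{k/2}r^2}{(\tau_k-1)^2}=10^{-4}\,2^{-k}nr^2 .$$

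Add one more set, $A^*=\{2^{k/2}b/n>\tau_k^2p_0\}$, with cost $2^{-k}$. Since $P(A^*)\le2^{k/2}/(n\tau_k^2)$, we have $n2^{k/4}P(A^*)\le2^{-k}$. Using $n\varepsilon_m^2\ge1$ and $\sum_me^{-\Delta_m}\le1$, we obtain
$$\sum_{A\in\mathcal A_k}\exp\big(n2^{k/4}P(A)-\beta(A)\big)\le1+\sum_{j\ge0}\exp(-10^{-4}2^{-k}4^j)\le\frac k2+10\le11k .$$

Now fix $f$. If $k\ge2\log_2(nM_{m_k})$, then $q_k\le2^{k/2}b/n$, and we choose $A_k=A^*$. Otherwise, take the least $r=2^j\varepsilon_{m_k}$ with $r\ge h(p_0,q_k)$, and let $A_k$ come from a bracket containing $q_k$. Here $r^2\le4h^2(p_0,q_k)+\varepsilon_{m_k}^2$. In both cases $\{x_{q_k}>\tau_k\}\subset A_k$, and
$$\beta(A_k)/k\le w_k(m_k)+8\cdot10^{-4}\,2^{-k}n\,h^2(p_0,q_k).$$
The result follows from Lemma 2 and (1.4). □

### 2.4. The approximating density

**Lemma 5.** *For any density $p$ and $t>0$, with probability at least $1-e^{-t}$,*
$$P_n\,g(x_p\wedge4)\ge-1.32\,h^2(p_0,p)-Ct/n .$$

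*Proof.* We have $g(y)=(y^{1/2}-1)(3-y^{1/2})/2$. Its maximum is $g(4)=1/2$, so $g(y\wedge4)\ge g(y)$. By (1.6), $Pg(x_p\wedge4)\ge-1.25h^2(p_0,p)$.

Also $|g(y\wedge4)|\le\frac32\min(1,|y-1|)$. The variable $g(x_p\wedge4)$ is therefore bounded by $3/2$ and has variance at most $\frac94h^2(p_0,p)$. By Bernstein's inequality, with probability at least $1-e^{-t}$ its sample mean falls short of its expectation by at most
$$C\big[h(p_0,p)(t/n)^{1/2}+t/n\big]\le0.07\,h^2(p_0,p)+Ct/n.\qquad□$$

## 3. A probability inequality for the enlarged likelihood surface

Let $L(f)=\prod_if(Y_i)$, where we omit any observation at which all members of $\mathcal G$ vanish.

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Let Assumption A hold, let $p_0$ be any density, and let $p\in\mathcal G$ and $t>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal G^*$ satisfies*
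$$\sum_{i=1}^n\psi_{f,p}(Y_i)\ge0.22\,n\big[h^2(p_0,f)-6h^2(p_0,p)\big]-C_1\big(w(f)+t\big), \tag{3.1}$$
*and hence*
$$L(f)\le L(p\oplus f)\exp\Big(-0.44\,n\big[h^2(p_0,f)-6h^2(p_0,p)\big]+2C_1\big(w(f)+t\big)\Big). \tag{3.2}$$

**Remark.** For a single sieve, (3.1), (2.4) and Lemma 1 give (1.7). Nothing is required of the ratio $p_0/p$. In particular, $p$ may vanish on a set of positive probability.

*Proof of Theorem 1.* Put $\bar x=\sum_k2^{-k}(x_{q_k}\wedge\tau_k)$ and $\bar y=x_p\wedge4$. We claim that, on $\{p_0>0\}$,
$$\psi_{f,p}\ge\frac{1-\bar x}2+g(\bar y)-2\cdot\mathbf 1\{x_{q_k}>\tau_k\text{ for some }k\}. \tag{3.3}$$
If the indicator vanishes, then $\bar x=x_f$. Since $(y-x)/(y+x)$ is nondecreasing in $y$, (3.3) follows from (1.5). If the indicator equals one, the right side is at most $\frac12+\frac12-2=-1\le\psi_{f,p}$. This proves the claim.

Apply Lemma 3 to every pair $(\mathcal G_m,\tau_k)$, with $t$ replaced by $t+\Delta_m+k$. The exceptional probabilities sum to at most $Ce^{-t}$. Outside these events, (1.4) and the bound $2^{-k}\tau_k\le201\cdot2^{-k/8}$ give, for all $f$,
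$$\begin{aligned}
\frac n2P_n(1-\bar x)&\ge0.24\,n\,h^2(p_0,f)-C\sum_k2^{-k/8}\big(n\varepsilon_{m_k}^2+\Delta_{m_k}+k+t\big)\\
&\ge0.24\,n\,h^2(p_0,f)-C\big(w(f)+t\big).
\end{aligned}$$
Sum (3.3) over the sample. Use this bound for the first term, Lemma 5 for the second and Lemma 4 for the third. With probability at least $1-Ce^{-t}$, for all $f$,
$$\sum_i\psi_{f,p}(Y_i)\ge(0.24-0.02)\,n\,h^2(p_0,f)-1.32\,n\,h^2(p_0,p)-C\big(w(f)+t\big).$$
Replacing $t$ by $t+\log C$ and using $w(f)\ge1$ gives (3.1). At an omitted observation $\psi_{f,p}=0$, so (3.2) follows from Lemma 1. □

## 4. Convergence rates of sieve and penalized estimates

Consider first a single sieve with an envelope $Mb$. The supremum of $L$ over $\mathcal G^*$ is finite. It is also positive, because a separate component can be assigned to each retained observation.

For $\eta\ge0$, call $\hat p\in\mathcal G^*$ an *$\eta$-MLE* if $L(\hat p)\ge e^{-n\eta}\sup_{\mathcal G^*}L$. Call it *$\eta$-stationary* if
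$$L(\hat p)>0\qquad\text{and}\qquad L(p\oplus\hat p)\le e^{n\eta}L(\hat p)\quad\text{for all }p\in\mathcal G .$$
Every $\eta$-MLE is $\eta$-stationary, and $\eta$-MLEs exist whenever $\eta>0$.

**Theorem 2.** *Let $\mathcal G$ satisfy (2.1) and have an envelope $Mb$, and let $\Gamma$ be given by (2.3). Let $p_0$ be any density and let $t>0$. With probability at least $1-e^{-t}$, every $\eta$-stationary $\hat p$ satisfies*
$$h^2(p_0,\hat p)\le6\,h^2(p_0,\mathcal G)+C\Big(\varepsilon^2+\frac{\Gamma+t}n+\eta\Big). \tag{4.1}$$
*Its first component $\hat q_1\in\mathcal G$ satisfies $h^2(p_0,\hat q_1)\le2h^2(p_0,\hat p)$.*

*On the same event, if $\hat p$ is computed after $\nu$ of the observations have been replaced by arbitrary points of $\mathcal Y$, then (4.1) holds with $C\nu/n$ added.*

*Proof.* Choose $p\in\mathcal G$ with $h^2(p_0,p)\le h^2(p_0,\mathcal G)+1/n$. By Lemma 1 and stationarity, the sum of $\psi_{\hat p,p}$ over the data used is at most $n\eta/2$. Since $|\psi_{\hat p,p}|\le1$, its sum over the original sample is at most $n\eta/2+2\nu$. Compare this with (3.1), and use (2.4) and $1/n\le\varepsilon^2$. The statement about $\hat q_1$ follows from (1.4). □

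**Remarks.** (i) The estimator does not depend on $\varepsilon$, $M$, $b$ or the amount of misspecification.

(ii) In the family of discrepancies $\rho_\alpha$ of Wong and Shen, the squared Hellinger distance is the member $\alpha=-1/2$. Their Theorem 4 needs $\alpha\ge0+$. Theorem 2 gives the conclusion at $\alpha=-1/2$, at the price of replacing $\mathcal G$ by $\mathcal G^*$ and adding $\Gamma/n$.

We turn to model selection. Under Assumption A, define
$$W(m)=\sum_{j\ge1}w_j(m),\qquad\operatorname{pen}(f)=2C_1\sum_{k\ge1}\sum_{j\ge k}w_j(m_k).$$
The charge for a component decreases as it moves down the sequence. By (2.2),
$$W(m)\le C\,(n\varepsilon_m^2+\Delta_m)\log\log(16nM_m).$$
Call $\hat p$ a *penalized $\eta$-MLE* if $\log L(\hat p)-\operatorname{pen}(\hat p)$ is finite and within $n\eta$ of its supremum over $\mathcal G^*$. Such estimates exist, for instance, when there are finitely many sieves and $\eta>0$.

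**Theorem 3.** *Let Assumption A hold, let $p_0$ be any density and let $t>0$. With probability at least $1-e^{-t}$, every penalized $\eta$-MLE satisfies*
$$h^2(p_0,\hat p)\le\inf_m\Big[6\,h^2(p_0,\mathcal G_m)+C\,\frac{W(m)}n\Big]+C\Big(\frac tn+\eta\Big).$$

*Proof.* Fix $m$ and $p\in\mathcal G_m$. Passing from $\hat p$ to $p\oplus\hat p$ adds one component and moves each of the others down one place. Hence
$$\operatorname{pen}(p\oplus\hat p)-\operatorname{pen}(\hat p)=2C_1\big[W(m)-w(\hat p)\big],$$
and all terms are finite. By Lemma 1 and the definition of $\hat p$,
$$\sum_i\psi_{\hat p,p}(Y_i)\le n\eta/2+C_1\big[W(m)-w(\hat p)\big].$$
When this is compared with (3.1), the terms $w(\hat p)$ cancel. So, with probability at least $1-e^{-t}$,
$$0.22\,n\big[h^2(p_0,\hat p)-6h^2(p_0,p)\big]\le C_1\big(W(m)+t\big)+n\eta/2 .$$
Choose the nonrandom pair $(m,p)$ to minimize the resulting bound to within $1/n$. This error can be absorbed because $W(m)\ge1$ for all $m$. □

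## 5. Some examples

We take $\eta\le1/n$ throughout. Each error bound holds with probability at least $1-e^{-t}$. If the indicated $\varepsilon$ exceeds $1$, the bound is trivial because $h^2\le2$.

**Example 1** (Polynomial entropy). Let $\mathcal F$ be any class with $H(u,\mathcal F)\le Au^{-a}$ for $u\le1$, where $A\ge1$ and $a>0$. Put $\varepsilon=(A/n)^{1/(2+a)}$. Let $\mathcal G$ contain one member of $\mathcal F$ from each bracket of a minimal $\varepsilon$-bracketing. Then $H(u,\mathcal G)\le\log|\mathcal G|\le n\varepsilon^2$ for all $u$, so (1.1) holds.

Moreover, $H(u,\mathcal G)$ is at most $Au^{-a}$ for $u\le1$, at most $A$ for $u\ge1$, and zero for $u^2\ge4e^A$. The first bound in (1.8) therefore gives $\Gamma\le C_{a,A}\,n\varepsilon^2$. Since $h(p_0,\mathcal G)\le h(p_0,\mathcal F)+\varepsilon$, Theorem 2 yields, for every $p_0$,
$$h^2(p_0,\hat p)\le7\,h^2(p_0,\mathcal F)+C_{a,A}\,n^{-2/(2+a)}+Ct/n .$$
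This is the rate that solves $H(\varepsilon)=n\varepsilon^2$, with no logarithmic factor in either term. Example 4 of Wong and Shen obtains it for $p_0\in\mathcal F$. When $a<2$ no net is needed, because $\mathcal G=\mathcal F$ satisfies (1.1) with a constant multiple of $\varepsilon$.

**Example 2** (Finite and finite-dimensional sieves). Suppose that, for some $D\ge1$,
$$H(u,r)\le D\log(er/u)\qquad(0<u\le r). \tag{5.1}$$
Any set of $N\ge3$ densities satisfies this with $D=\log N$. Condition (2.1) holds with $\varepsilon^2=2D/n$, and $H(1,\mathcal G)<\infty$.

The part of $\mathcal G$ within $r$ of a density $p$ is covered by at most $e^D$ brackets of size $r$. The square root of each endpoint is within $2r$ of $p^{1/2}$. Merge them into one bracket by taking the pointwise minimum and maximum. Bounding a maximum of squares by their sum shows that its squared size is at most $32e^Dr^2$. Thus $D_k\le D$ for all $k$, and $D_k=0$ once $2^{k/2}\ge32e^D$. It follows that
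$$h^2(p_0,\hat p)\le6\,h^2(p_0,\mathcal G)+C\,\frac{D\log(2D)+t}n .$$
For fixed $D$ the remainder has the parametric order $1/n$. For the two finite sieves of the introduction it is of order $(\log N\log\log N)/n$.

**Example 3** (Normal means in high dimension). Let $\mathcal G=\{N(\theta,I_d):|\theta|\le B\}$ with $B\ge1$, and write $\phi_\theta$ for the densities. If $|\theta'-\theta|\le\delta\le d^{-1/2}$, then
$$\phi_\theta(y)\,e^{-\delta|y-\theta|-\delta^2/2}\le\phi_{\theta'}(y)\le\phi_\theta(y)\,e^{\delta|y-\theta|},$$
and this bracket has size at most $C\delta d^{1/2}$. Also $h^2(\phi_\theta,\phi_{\theta'})=2-2\exp(-|\theta-\theta'|^2/8)$, so the parameters in a Hellinger ball of radius $r$ form a set of diameter at most $CBr$ (and at most $2B$). Covering this set by Euclidean balls gives (5.1) with $D=Cd\log(2Bd)$.

Suppose that the sample comes from $\phi_{\theta_0}\in\mathcal G$ and that an adversary changes $\nu$ observations. By Theorem 2, the mean $\hat\theta_1$ of the first component satisfies
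$$|\hat\theta_1-\theta_0|^2\wedge1\le C\,\frac{\nu+D\log(2D)+t}n .$$
The coefficient of $\nu/n$ does not depend on $d$ or $B$.

**Example 4** (Agreement with the ordinary MLE). Suppose that $\mathcal G$ is closed under countable mixtures. Jensen's inequality gives $f\le\sum_k2^{-k}q_k\in\mathcal G$ on $\mathcal Y$. So an MLE over $\mathcal G$ is also an MLE over $\mathcal G^*$.

The two estimators also agree in regular parametric models. Let $\mathcal G=\{q_\theta:\theta\in\Theta\}$ be an identifiable family of positive densities, with $\Theta\subset\mathbb R^d$ compact. Let $p_0=q_{\theta_0}$ with $\theta_0$ interior, and put $F_{\theta,\theta'}=(q_\theta/q_{\theta'})^{1/2}$. Assume that, for some closed ball $V$ around $\theta_0$:

- $F_{\theta,\theta'}(y)$ is continuous on $\Theta\times V$, and its Hessian in $\theta$ is continuous on $V\times V$;
- both are dominated on these sets by a $P$-integrable function of $y$;
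- the Hessian of $h^2(p_0,q_\theta)$ at $\theta_0$ is positive definite.

We have $PF_{\theta,\theta_0}=1-h^2(p_0,q_\theta)/2$. The ordinary MLE $\hat\theta$ satisfies $P_nF_{\hat\theta,\theta_0}\ge1$ by Jensen's inequality, so it is consistent by the uniform law of large numbers. The same law shows that, with probability tending to one, $\theta\mapsto P_nF_{\theta,\hat\theta}$ is strictly concave on a small fixed ball around $\theta_0$ and is less than $1$ outside it. At $\hat\theta$ this function has value $1$ and gradient zero. Hence it is less than $1$ at every $\theta\ne\hat\theta$.

For $f$ with components $q_{\theta_k}$, the inequality $\log z\le z-1$ now gives
$$\frac1{2n}\log\frac{L(f)}{L(q_{\hat\theta})}\le\sum_k2^{-k}\big(P_nF_{\theta_k,\hat\theta}-1\big)<0$$
unless every $\theta_k$ equals $\hat\theta$. So, with probability tending to one, the unique maximizer over $\mathcal G^*$ is the ordinary MLE, and no asymptotic efficiency is lost. Baraud, Birgé and Sart (2017) prove an analogous property for $\rho$-estimators.

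## 6. An ascent algorithm

Theorem 2 needs only stationarity, and a stationary point can be reached by increasing the likelihood one component at a time. Let $\mathcal G$ have an envelope $Mb$. Number the retained observations $Y_1,\dots,Y_{n'}$, and put $S_i=\sup_{q\in\mathcal G}q(Y_i)\in(0,\infty)$.

Start from any $f\in\mathcal G^*$ whose $i$th component satisfies $q_i(Y_i)\ge S_i/4$ for $i\le n'$. In each round, find $p\in\mathcal G$ that maximizes
$$\log L(p\oplus f)=2\sum_{i\le n'}\log\frac{p^{1/2}(Y_i)+f^{1/2}(Y_i)}2 \tag{6.1}$$
to within $1/2$. If this exceeds $\log L(f)+1/2$, replace $f$ by $p\oplus f$. Otherwise stop.

**Theorem 4.** *For every sample, the algorithm stops after at most $3n(n+1)$ rounds, and its output is $(1/n)$-stationary.*

*Proof.* Initially $f(Y_i)\ge4^{-(n+1)}S_i$, while every member of $\mathcal G^*$ is at most $S_i$ at $Y_i$. So $\log L$ can increase by at most $n(n+1)\log4$ in total. There are therefore at most $\lfloor2n(n+1)\log4\rfloor<3n(n+1)$ replacements. In the last round, no $p\in\mathcal G$ increases $\log L$ by more than $\frac12+\frac12=1$. □

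Only the numbers $f(Y_i)$ and the current first component need to be stored. Each round is a single maximization over the original sieve, whereas $\rho$-estimators are defined by a minimax problem over pairs of densities. Like the ordinary likelihood, (6.1) may be hard to maximize for a particular $\mathcal G$.

## 7. A necessary and sufficient condition for finite sieves

We finally ask which sieves need no enlargement. In this section $\mathcal Y$ is finite, $\mathcal G$ is a finite set of positive densities, and $\eta$-MLEs are taken over $\mathcal G$ itself. The constants below do not depend on the size of $\mathcal Y$ or $\mathcal G$, or on any density ratio.

A *geometric mean* of $\mathcal G$ is a function $G_\pi=\prod_{q\in\mathcal G}q^{\pi(q)}$, where $\pi$ is a probability vector. For $K\ge1$, consider the following two properties.

**(O$_K$)** For every density $p_0$ and all $n\ge1$, $\eta\ge0$ and $t>0$, with probability at least $1-e^{-t}$ every $\eta$-MLE $\hat q$ satisfies
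$$h^2(p_0,\hat q)\le K\Big[h^2(p_0,\mathcal G)+\eta+\frac{\log|\mathcal G|+t}n\Big].$$

**(C$_K$)** For all $p,q\in\mathcal G$ there is a geometric mean $G_\pi$ such that
$$G_\pi\ge e^{-4}q\ \text{ everywhere},\qquad\int p\,(q/G_\pi)^{1/2}d\mu\le1-h^2(p,q)/K .$$

Property (C$_K$) is a weak form of convexity. It says that the sieve can improve on $q$, as judged under $p$, while keeping a fixed fraction of $q$ at every point. The midpoint does this in a convex sieve, and the operation $\oplus$ plays the same role in $\mathcal G^*$.

**Theorem 5.** *For a finite sieve of positive densities on a finite space, (O$_K$) implies (C$_{8K}$), and (C$_K$) implies (O$_{18K}$).*

*Proof.* Assume (O$_K$). Fix $p,q\in\mathcal G$ and put $T_\pi=\log(G_\pi/q)$. For any $p_0$ and any $\eta>\max_\pi\int p_0T_\pi\,d\mu$, the law of large numbers shows that $q$ is an $\eta$-MLE with probability tending to one. Take $t=1$, let $n\to\infty$, and then let $\eta$ decrease to this maximum. We obtain
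$$h^2(p_0,q)\le K\Big[h^2(p_0,p)+\max_\pi\int p_0T_\pi\,d\mu\Big].$$
Since $h^2(p,q)\le2h^2(p_0,p)+2h^2(p_0,q)$ and $K\ge1$, it follows that
$$\min_{p_0}\max_\pi\Big[2h^2(p_0,p)+\int p_0T_\pi\,d\mu\Big]\ge\frac{h^2(p,q)}{2K}.$$
The expression in brackets is continuous, convex in $p_0$ and linear in $\pi$, and both variables range over compact convex sets. By the minimax theorem there is one $\pi$ such that $T=T_\pi$ satisfies
$$2h^2(p_0,p)+\int p_0T\,d\mu\ge\frac{h^2(p,q)}{2K}\qquad\text{for all }p_0. \tag{7.1}$$

Taking $p_0$ to be a point mass and using $h^2\le2$ gives $T\ge-4$. Next take $p_0=pe^{-T/2}/Z$, where $Z=\int p\,(q/G_\pi)^{1/2}d\mu$. The squared Hellinger distance is at most the Kullback–Leibler number, so
$$h^2(p_0,p)\le-\tfrac12\int p_0T\,d\mu-\log Z .$$
By (7.1), $Z\le\exp(-h^2(p,q)/(4K))\le1-h^2(p,q)/(8K)$. This proves (C$_{8K}$).

Conversely, assume (C$_K$). Given $p_0$, let $p\in\mathcal G$ be closest to it. For $q\in\mathcal G$, take the corresponding $G_\pi$ and put $v=(q/G_\pi)^{1/4}-1$. Then
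$$v\le e-1<2,\qquad\int p\,(2v+v^2)\,d\mu\le-h^2(p,q)/K .$$
With $\delta=p_0^{1/2}-p^{1/2}$, we have pointwise
$$(p_0-p)v=2p^{1/2}\delta v+\delta^2v\le\tfrac12pv^2+4\delta^2 .$$
Therefore $Pv\le-h^2(p,q)/(2K)+4h^2(p_0,p)$.

If $q$ is an $\eta$-MLE, then $\prod_i(q/G_\pi)(Y_i)\ge e^{-n\eta}$, that is, $\prod_i(1+v(Y_i))\ge e^{-n\eta/4}$. By Markov's inequality, this has probability at most
$$\exp\Big(n\Big[\frac\eta4-\frac{h^2(p,q)}{2K}+4h^2(p_0,p)\Big]\Big).$$
A union bound over $q$ shows that, with probability at least $1-e^{-t}$, every $\eta$-MLE satisfies
$$h^2(p,\hat q)\le2K\Big[4h^2(p_0,p)+\frac\eta4+\frac{\log|\mathcal G|+t}n\Big].$$
Together with $h^2(p_0,\hat q)\le2h^2(p_0,p)+2h^2(p,\hat q)$, this gives (O$_{18K}$). □
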